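# A Short Proof of the Mémoli–Sapiro Sampling Theorem for Isometry Invariant Recognition of Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mémoli and Sapiro proved that a large random sample of a compact manifold contains, with prescribed probability, a subset that matches a given separated net and still covers the manifold. We give a one-paragraph proof that uses only the triangle inequality and a union bound, and that lowers the sample size. The net is allowed to lie outside the sampled space. As a result, the same statement yields their theorem on two Gromov-Hausdorff close manifolds, with better constants. We also obtain their two-sided estimate for the Gromov-Hausdorff distance, with the factor 7 reduced to 3, provided that subsamples are chosen to minimize matching error and covering error together. An example with two surfaces shows that, for general prescribed nets, the upper estimate is false if the matching error alone is minimized.

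## Notation

| Symbol | Meaning |
|---|---|
| $B_X(x,r)$, $B_X(A,r)$ | Open ball in $X$; union of such balls over $x\in A$. |
| $d_{\mathcal H}^W$, $d_{\mathcal{GH}}$ | Hausdorff distance inside $W$; Gromov-Hausdorff distance, §1. |
| $d_{\mathcal B}^W$, $d_{\mathcal J}$ | Bottleneck distance; permutation distance, §2. |
| $\mathbb X_m$, $\mathbb X_m[I_n]$ | A cloud of $m$ points of $X$; the part selected by $n$ different indices $I_n$. |
| $q_X(r)$ | Infimum of the masses of the balls of radius $r$ in $X$, §2. |
| $\mathbf a(\cdot)$ | Riemannian volume. |
| $h_n$ | The sum $\sum_{i=1}^n 1/i$. |

## 1 Introduction

A scanned shape is known only through a finite cloud of points. Two scans of one object will have different points, so comparing them calls for a guarantee that a pattern chosen on the object can be found, approximately, in a random cloud.

Mémoli and Sapiro [6, 7] supplied such a guarantee and used it to compare shapes up to isometry. They measure dissimilarity by the *Gromov-Hausdorff distance* [5],

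$$d_{\mathcal{GH}}(X,Y):=\inf d_{\mathcal H}^W(X,Y),\qquad d_{\mathcal H}^W(X,Y):=\max\Big(\sup_{x\in X}d(x,Y),\ \sup_{y\in Y}d(y,X)\Big),$$

where the infimum runs over all isometric placements of $X$ and $Y$ in a common metric space $(W,d)$.

Their main result, Theorem 1 of [7], finds an approximate copy of a separated net inside a random sample of the same manifold. Their Corollary 4 does this when the net and the sample lie on two nearly isometric manifolds. These results are proved below, with no added hypotheses, as Corollaries 1 and 2.

The only earlier proof of them known to us is that of Mémoli and Sapiro. It has two stages.

1. The Voronoi cells of the net are treated as coupons with unequal probabilities. A formula of Borwein and Hijab writes the expected collecting time as an expected maximum of exponential variables. Monotonicity and scaling reduce this to the equiprobable case, and Markov's inequality gives the sample size.
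2. For two manifolds, a proposition of Gromov carries the net to the second manifold. A limit of such nets is extracted, the first stage is applied to it, and the errors are added.

Our proof needs no collecting time and no second net. We ask only that each of $n$ disjoint balls be hit, and we do not require their centers to belong to the sampled space. Two manifolds can then be placed in a common space and the net left where it is.

The ingredients are classical. The union bound for hitting finitely many sets is the textbook tail estimate for coupon collecting, and it appears in manifold sampling in [2] and [8, Lemma 5.1]. There, as in the covering estimate of [7, §3.2], the aim is to make the whole cloud dense. Going through density would involve a finer covering and the masses of smaller balls, so we apply the bound to the given net instead. The observation about nearest points in our proof is the content of [7, Lemma 1], reproved here in two sentences. Our contribution is the reduction of both stages to this single step.

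Section 2 contains the proof. Section 3 deduces the two-sided estimate for $d_{\mathcal{GH}}$ of [7, (22)], with one change in the choice of subsamples. Section 4 shows why a change is needed, and Section 5 removes a separation hypothesis. The sampling theorems depend only on Section 2.

## 2 Theoretical Foundations

**Definition 1 (Net)** *Points $N=\{x_1,\dots,x_n\}$ are $s$-separated, for $s>0$, if $d(x_k,x_l)\ge s$ whenever $k\ne l$. They form an $(R,s)$-net of $X$ if in addition $N\subset X$ and $B_X(N,R)=X$.*

**Definition 2 (Matching Distances)** *For lists $\mathbb X=(x_1,\dots,x_n)$ in $X$ and $\mathbb Y=(y_1,\dots,y_n)$ in $Y$, put*

$$d_{\mathcal J}(\mathbb X,\mathbb Y):=\min_\pi\max_{k,l}\tfrac12\big|d_X(x_k,x_l)-d_Y(y_{\pi_k},y_{\pi_l})\big|,$$

*where $\pi$ runs over permutations. If both lists lie in $(W,d)$, put $d^W_{\mathcal B}(\mathbb X,\mathbb Y):=\min_\pi\max_k d(x_k,y_{\pi_k})$.*

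The triangle inequality gives $d_{\mathcal J}\le d^W_{\mathcal B}$.

**Definition 3 (Random Cloud)** *Let $Z$ carry a Borel probability measure $\mu$. A random cloud $\mathbb Z_m=(z_1,\dots,z_m)$ consists of independent points with law $\mu$. We write $q_Z(r):=\inf_{z\in Z}\mu(B_Z(z,r))$.*

If $Z$ is compact and $\mu$ has full support, then $q_Z(r)>0$. Indeed, fix a finite cover by balls of radius $r/2$; every ball of radius $r$ contains one of them.

Sub-manifolds of $\mathbb R^d$ are smooth, compact and connected, as in [7]. They carry the geodesic distance and the measure $\mu=\mathbf a(\cdot)/\mathbf a(Z)$. Nets are fixed independently of the clouds.

### 2.1 Matching a Net

**Theorem 1** *Let $(W,d)$ be a metric space, and let $Z\subset W$ carry a Borel probability measure $\mu$. Let $N=\{x_1,\dots,x_n\}\subset W$ be $s$-separated, with*

$$Z\subset B_W(N,R)\qquad\text{and}\qquad \mu\big(Z\cap B_W(x_k,s/2)\big)\ge q>0\quad\text{for all }k.$$

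*Let $p\in(0,1)$. Suppose that $mq\ge\log\frac{n}{1-p}$, which is the case whenever $mq\ge\frac{h_n}{1-p}$. Then, with probability at least $p$, a random cloud $\mathbb Z_m$ has $n$ different indices $i_1,\dots,i_n$ such that*

$$d(x_k,z_{i_k})<R\quad\text{for all }k,\qquad Z\subset\bigcup_{k=1}^nB_W(z_{i_k},2R).\tag{1}$$

***Proof:*** The cloud misses a given ball $B_W(x_k,s/2)$ with probability at most $(1-q)^m\le e^{-mq}\le(1-p)/n$. So, with probability at least $p$, we can pick $z_{i_k}\in B_W(x_k,s/2)$ for every $k$. By separation, $z_{i_k}$ is farther than $s/2$ from every other $x_l$, so $x_k$ is its unique nearest point in $N$. Hence the indices are different, and $d(x_k,z_{i_k})=d(N,z_{i_k})<R$. It follows that $B_W(x_k,R)\subset B_W(z_{i_k},2R)$, which proves (1). Finally, the second condition on $m$ implies the first because, with $t=1/(1-p)$,

$$h_nt\ \ge\ h_n+(t-1)\ \ge\ \log n+\log t.\qquad\square$$

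Taking $W=Z$ and $q=q_Z(s/2)$ gives the theorem of Mémoli and Sapiro.

**Corollary 1 ([7, Theorem 1])** *Let $N$ be an $n$-point $(R,s)$-net of a sub-manifold $Z$ of $\mathbb R^d$, let $p\in(0,1)$, and let*

$$m\ \ge\ \left\lfloor\frac{h_n}{\min_z\mathbf a(B_Z(z,s/2))}\,\frac{\mathbf a(Z)}{1-p}\right\rfloor+1.$$

*With probability at least $p$, a random cloud $\mathbb Z_m$ has $n$ different indices $I_n$ with $d_{\mathcal B}^Z(N,\mathbb Z_m[I_n])\le R$ and $Z=B_Z(\mathbb Z_m[I_n],2R)$.*

**Remark 1** *To derive (1) we used only that $x_k$ is the unique nearest net point to $z_{i_k}$. Thus (1) holds whenever the cloud meets every Voronoi cell of $N$. The probability of that event is, by definition, the coupon collecting probability $P_{\vec p}(n,m)$ of [7], so that formulation of the theorem is recovered too. Choosing $p=1-h_n/(mq)$, when this is positive, gives the bound $P_{\vec p}(n,m)\ge 1-h_n/(mq)$ used there.*

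### 2.2 Two Different Spaces

**Corollary 2** *Let $X$ and $Y$ be compact metric spaces, let $Y$ carry a Borel probability measure of full support, and put $\eta=d_{\mathcal{GH}}(X,Y)$. Let $N$ be an $n$-point $(R,s)$-net of $X$ with $s-2\eta>c>0$. Let $m$ and $p$ be as in Theorem 1, with $q=q_Y(c/2)$. With probability at least $p$, a random cloud $\mathbb Y_m$ has $n$ different indices $J_n$ such that*

$$d_{\mathcal J}(N,\mathbb Y_m[J_n])\le R+\eta,\qquad Y=B_Y\big(\mathbb Y_m[J_n],\,2(R+\eta)\big).\tag{2}$$

***Proof:*** Since $X$ is compact, $R_0:=\max_{x\in X}d_X(x,N)<R$. Place $X$ and $Y$ in a space $W$ with $a:=d^W_{\mathcal H}(X,Y)$ so close to $\eta$ that

$$a+R_0<R+\eta\qquad\text{and}\qquad a+c/2<s/2.$$

The first inequality gives $Y\subset B_W(N,R+\eta)$. By the second, $B_W(x_k,s/2)$ contains $B_Y(y,c/2)$, where $y$ is a point of $Y$ nearest to $x_k$. Apply Theorem 1 with $Z=Y$ and radius $R+\eta$, and use $d_{\mathcal J}\le d_{\mathcal B}^W$. $\square$

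For sub-manifolds this contains [7, Corollary 4], where the two bounds in (2) are $R+3\eta$ and $2(R+2\eta)$.

## 3 Computational Foundations

We now relate $\eta=d_{\mathcal{GH}}(X,Y)$ to a quantity defined from finite data. Let $X$ and $Y$ be compact metric spaces with Borel probability measures of full support. Fix an $(R,s)$-net $N_X$ of $X$ and an $(R',s')$-net $N_Y$ of $Y$, each with $n$ points. Let $\mathbb X_m$ and $\mathbb Y_{m'}$ be independent random clouds with $m,m'\ge n$, and write

$$\rho:=\max(R,R'),\qquad r:=d^X_{\mathcal H}(X,\mathbb X_m),\qquad r':=d^Y_{\mathcal H}(Y,\mathbb Y_{m'}).$$

For each choice of indices we add a matching error and a covering error:

$$
\begin{aligned}
\Lambda(I_n,J_n):={}&\max\big(d_{\mathcal J}(N_X,\mathbb Y_{m'}[J_n]),\ d_{\mathcal J}(N_Y,\mathbb X_m[I_n])\big)\\
&+\min\big(d^X_{\mathcal H}(\mathbb X_m,\mathbb X_m[I_n]),\ d^Y_{\mathcal H}(\mathbb Y_{m'},\mathbb Y_{m'}[J_n])\big).
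\end{aligned}
$$

In [7], indices $I_n^*$ and $J_n^*$ are chosen to minimize the two $d_{\mathcal J}$ terms. The resulting matching error is called $d_{\mathcal F}$, and $\mathcal L:=\Lambda(I_n^*,J_n^*)$. We use instead

$$\mathcal L_{\min}:=\min_{I_n,J_n}\Lambda(I_n,J_n).$$

**Corollary 3** *In this setting:*

1. *For every pair of clouds, $\eta-\max(\rho,r,r')\le\mathcal L_{\min}\le\mathcal L$.*
2. *Let $p,p'\in(0,1)$. Suppose that $\min(s,s')-2\eta>c>0$, that $m\,q_X(c/2)\ge\log\frac n{1-p}$, and that $m'q_Y(c/2)\ge\log\frac n{1-p'}$. Then, with probability at least $pp'$,*

$$d_{\mathcal F}\le\eta+\rho\qquad\text{and}\qquad\mathcal L_{\min}\le3(\eta+\rho).\tag{3}$$

***Proof:*** For 2, apply Corollary 2 in both directions. By independence, with probability at least $pp'$ we obtain indices with matching error at most $\eta+\rho$ and covering error at most $2(\eta+\rho)$.

For 1 we use the usual gluing construction [3, §7.3]. Fix $I_n$ and $J_n$. By symmetry, assume that the covering error $\Delta$ is attained by the term for $Y$. Take $D>d_{\mathcal J}(N_X,\mathbb Y_{m'}[J_n])$. Write $N_X=\{x_1,\dots,x_n\}$, and list $\mathbb Y_{m'}[J_n]$ as $y_1,\dots,y_n$ in an optimal order. Extend $d_X$ and $d_Y$ to $X\sqcup Y$ by

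$$d(x,y):=\min_k\big(d_X(x,x_k)+D+d_Y(y_k,y)\big).\tag{4}$$

This function is positive and 1-Lipschitz in each variable. For the minimizing indices $k,l$,

$$d(x,y)+d(x',y)\ \ge\ d_X(x,x_k)+\big(2D+d_Y(y_k,y_l)\big)+d_X(x_l,x')\ \ge\ d_X(x,x'),$$

and the same holds with $X$ and $Y$ exchanged. So $d$ is a metric. Each point of $X$ is within $R+D$ of $Y$, and each point of $Y$ is within $r'+\Delta+D$ of $X$. Hence $\eta\le D+\Delta+\max(R,r')$. Now let $D$ decrease to its lower limit. $\square$

The corresponding bounds in [7, (20) and (22)] are $\eta-(\rho+r+r')$ from below, and $3\eta+\rho$ and $7\eta+3\rho$ from above.

**Remark 2** *In [7] the upper bounds come with a product of coupon collecting probabilities. The factor for $Y$ refers to an auxiliary net of $Y$ with covering radius $R+2\eta$ and $d_{\mathcal J}$-distance at most $\eta$ from $N_X$, and symmetrically for $X$. Remark 1, applied to any such nets, gives $d_{\mathcal F}\le\rho+3\eta$ and $\mathcal L_{\min}\le(\rho+3\eta)+2(\rho+2\eta)=7\eta+3\rho$ with at least that probability.*

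## 4 An Example

The upper bound in [7, (22)] is stated for $\mathcal L$. However, the sampling theorem shows only that *some* well matched subsample covers the space, and the *best* matched one may not. The fact that almost isometric subsets need not be almost dense is known; see [1, Theorem 5] and the related work [9]. We show that it can affect all the minimizers.

**Proposition 1** *There are smooth closed connected surfaces $X,Y\subset\mathbb R^3$ with $\eta<0.1$, each with a $55$-point $(1.2,\,0.9)$-net, that have the following property. With probability tending to $1$ as $m,m'\to\infty$, every choice of $I_n^*,J_n^*$ gives*

$$\mathcal L>7>7\eta+3\rho.$$

***Proof:*** *Two combs.* Let $T$ be the tree made of a path $v_0,\dots,v_{10}$ with a tooth of length $j$ attached at $v_j$. The edges of the path have lengths $1,\,1.1,\,1,\,1.1,\dots$. Define $T'$, with vertices $v_j'$, in the same way but with lengths $1.1,\,1,\,1.1,\,1,\dots$. The natural map $T\to T'$, affine on edges, changes distances by at most $0.1$. Gluing along it as in (4) gives $d_{\mathcal{GH}}(T,T')\le0.05$.

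Let $N\subset T$ consist of the points at heights $0,1,\dots,j-1$ on tooth $j$, for $1\le j\le10$. Define $N'\subset T'$ likewise. Each set has $55$ points, is $1$-separated, and comes within $1.1$ of every point of its comb. Shifting tooth $j$ to tooth $j-1$ embeds $N$ isometrically in $T'$, and $N'$ in $T$.

*Exact copies cover badly.* Consider any isometric embedding of $N$ in $T'$. It extends to the subtree $H$ spanned by $N$. Indeed, in a tree, the distance between points of two segments is determined by their positions on the segments and the distances among the four endpoints.

The branch points $v_2,\dots,v_9$ of $H$ must go to branch points of $T'$, which are $v_1',\dots,v_9'$. Consecutive ones go to consecutive ones, since they are less than $2$ apart. All three branches of $H$ at $v_9$ reach distance at least $8$, so $v_9$ goes to $v'_8$ or $v'_9$, and the order is preserved. The edges $v_8v_9$ and $v_8'v_9'$ have different lengths, so $v_9$ goes to $v_8'$.

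The image of $H$ therefore contains $v_8'$ and does not branch at $v_9'$. It misses one of the two branches at $v'_9$ that lead away from $v_8'$. The tip of that branch is at distance at least $9$ from the image.

The lists $A$ of $55$ points in $T'$ with $d_{\mathcal H}^{T'}(T',A)\le8$ form a compact set. We have just shown that the continuous function $d_{\mathcal J}(N,\cdot)$ is positive on it. So there is $\varepsilon\in(0,0.01)$ with

$$d_{\mathcal J}(N,A)\le5\varepsilon\quad\Longrightarrow\quad d^{T'}_{\mathcal H}(T',A)>8.\tag{5}$$

The argument also applies with the combs exchanged, and we take one $\varepsilon$ for both.

*Passing to surfaces.* Draw the combs in $\mathbb R^3$ with straight edges. Replace the edges by thin cylinders, joined and capped smoothly by pieces of small intrinsic diameter (a standard construction; compare [4]). For thin enough cylinders we get surfaces $X,Y$ with $d_{\mathcal{GH}}(X,T)<\varepsilon$ and $d_{\mathcal{GH}}(Y,T')<\varepsilon$. Thus $\eta\le0.05+2\varepsilon<0.1$.

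Place each surface in a common space with its comb, at Hausdorff distance less than $\varepsilon$. A list can then be transferred from one to the other by moving each point less than $\varepsilon$. This changes $d_{\mathcal J}$ by at most $\varepsilon$, and changes mutual distances and the covering radius by at most $2\varepsilon$. The transfers $N_X,N_Y$ of $N,N'$ are therefore $(1.2,\,0.9)$-nets.

With probability tending to $1$, each cloud meets every ball of a fixed finite cover of its surface by balls of radius $\varepsilon/2$, and so is $\varepsilon$-dense. Assume this. Transfer the shifted copy of $N$ from $T'$ to $Y$, and move its points to nearest sample points, which are distinct by separation. This shows that $d_{\mathcal J}(N_X,\mathbb Y_{m'}[J_n^*])\le3\varepsilon$.

The transfer $A$ of $\mathbb Y_{m'}[J_n^*]$ to $T'$ thus has $d_{\mathcal J}(N,A)\le5\varepsilon$. By (5) and the density of the cloud,

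$$d^Y_{\mathcal H}(\mathbb Y_{m'},\mathbb Y_{m'}[J_n^*])>8-3\varepsilon>7.$$

The same holds for $I_n^*$. Hence $\mathcal L>7$, while $7\eta+3\rho<4.3$. $\square$

**Remark 3** *These nets satisfy the separation hypothesis with $c=1/2$, so the probability assigned in [7, (22)] to the event $\mathcal L\le7\eta+3\rho$ tends to $1$. That bound therefore fails for general prescribed nets. We make no claim about the particular nets produced by farthest point sampling, which [7] uses in its experiments. Theorem 1 and Corollary 4 of [7], the upper bound for $d_{\mathcal F}$, and the lower bound for $\mathcal L$ are unaffected, and all were proved above.*

## 5 Extensions and Conclusions

### 5.1 Extensions

In Theorem 1, separation lets all $n$ balls draw on the same cloud without selecting an index twice. It can be dropped if each ball is given its own part of the cloud.

**Proposition 2** *Corollary 2 remains true without the hypothesis $s-2\eta>c$, if the condition on $m$ is replaced by $\lfloor m/n\rfloor\,q_Y(R/2)\ge\log\frac n{1-p}$.*

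***Proof:*** In the proof of Corollary 2, choose $W$ with $a+\max(R_0,R/2)<R+\eta$. The balls $B_W(x_k,R+\eta)$ then cover $Y$, and each contains a ball of $Y$ of radius $R/2$. Take $n$ disjoint blocks of $\lfloor m/n\rfloor$ indices. The $k$-th block misses the $k$-th ball with probability at most $(1-p)/n$. If no block misses its ball, choosing one hit from each block gives (2). $\square$

Consequently, for any $X,Y$ and nets as in §3, the bounds (3) hold with probability tending to $1$ as $m,m'\to\infty$, whatever the value of $\eta$.

### 5.2 Conclusions

Both sampling results of Mémoli and Sapiro follow from the fact that a random cloud hits $n$ given disjoint balls. The proof uses no smooth structure and replaces the sample size $h_n/(q(1-p))$ by $q^{-1}\log(n/(1-p))$. The upper estimate for the Gromov-Hausdorff distance follows once covering error is taken into account in choosing the subsamples. We have not addressed the efficient computation of $\mathcal L_{\min}$.
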